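\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=black,citecolor=blue,urlcolor=blue}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\rank}{\mathrm{R}}
\newcommand{\brank}{\underline{\mathrm{R}}}
\newcommand{\mc}{\mathrm{M}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\bfseries Real division algebras of minimal tensor rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
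\maketitle

\begin{abstract}
Multiplying in an $n$-dimensional real algebra without zero divisors takes at
least $2n-1$ multiplications (Fiduccia and Zalcstein, 1977). The real and
complex numbers meet this bound. The quaternions and octonions do not, but the
known proofs depend on associativity or on a multiplicative norm. We settle
the question for all finite-dimensional real division algebras $A$, assuming
neither: the bound is attained exactly when $n\le2$, and
\[
  \rank_\R(T_A)\;\ge\;2n\qquad\text{for } n=4,\,8 .
\]
The same inequality holds for real border rank, and for the number of
nonscalar operations in any straight-line program, divisions allowed. The
obstruction is a sign, which an algorithm of length $2n-1$ forces to be $+1$
and a mapping degree forces to be $-1$. In dimension $4$ the bound is best
possible. It shows that quaternion multiplication has real border rank $8$ and
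that $8$ is a typical rank of real $4\times4\times4$ tensors. In dimension $8$
we do not determine the least rank. By a separate construction we show that
every norm-preserving multiplication $\R^k\times\R^n\to\R^n$ has rank at most
$5n$, although $k$ can be of order $\log n$.
\end{abstract}

\section{Introduction}

A real division algebra is a bilinear product on $\R^n$ without zero divisors.
It need not be associative, or have a unit or a multiplicative norm. Topology
restricts the dimension to $1$, $2$, $4$ or $8$
\cite{Hopf,BottMilnor,Kervaire}, but in those dimensions the division algebras
fill an open subset of the $n^3$-dimensional space of all products. The tensor
rank of a product is the smallest number of multiplications in a bilinear
algorithm for it \cite{BCS}. We ask how small the rank can be when the
designer of the algorithm may also choose the product, subject only to having
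no zero divisors.

Fiduccia and Zalcstein \cite{FZ} proved that $2n-1$ multiplications are always
needed. A division algebra of rank $2n-1$ is said to have \emph{minimal rank}.
De~Groote \cite{deGroote} showed that an associative division algebra of
minimal rank is a simply generated field; the quaternions $\HH$ have rank $8$
\cite{HowellLafon}. Jain \cite{Jain} recently proved the lower bound
$\frac52n-2$ for the normed division algebras of even dimension, and placed
the rank of the octonions $\OO$ between $18$ and $25$. These lower bounds use
exact identities, which a small perturbation of the product destroys. They
leave open whether some other division algebra can be multiplied with $7$
products in dimension $4$, or with $15$ in dimension $8$. We show that none
can:
\[
  \rank_\R(T_A)=2n-1\quad\Longleftrightarrow\quad n\le2 .
\]
The lower bound $2n$ for $n>2$ also holds for approximate algorithms and for
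arbitrary straight-line programs (Theorem~\ref{thm:main}). The least rank of a
real division algebra is therefore $1$, $3$ and $8$ in dimensions $1$, $2$ and
$4$. In dimension $8$ it lies between $16$ and $25$. We do not determine it,
and we do not improve Jain's bounds for $\OO$ itself.

The proof computes one sign in two ways. A division algebra has three
determinant forms, one for each factor of its tensor, and each has constant
sign. An algorithm of length $2n-1$ yields an algebraic identity which makes
the product of the three signs $(-1)^{n/2}$. The degree of the inversion map
makes it $-1$. Because the conclusion holds on an open set, it also separates
real from complex border rank: quaternion multiplication has rank $7$ over
$\C$, but is not a limit of real tensors of rank $7$. Which tensor formats
have more than one typical rank is an open problem \cite{BER}, and the theorem
shows that $4\times4\times4$ is one of them (Corollary~\ref{cor:typical}).

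Beyond dimension $8$, products without zero divisors survive when one factor
is made smaller. The Hurwitz--Radon construction gives norm-preserving maps
$\R^k\times\R^n\to\R^n$ with $k$ as large as about $2\log_2n$. Treating the
$k$ slices separately costs $kn$ multiplications, and we know of no earlier
bound of smaller order. (For the other continuation of the classical algebras,
the Cayley--Dickson tower, Lemley \cite{Lemley} obtains rank $O(n\log n)$.) We
show that the rank of these maps is linear in $n$, uniformly in $k$, and that
it is asymptotic to $2n$ when $k\to\infty$, $k$ is not a multiple of $4$, and
$k$ is at most half its largest possible value (Theorem~\ref{thm:HR}). No
proof in the paper relies on a computer.

\subsection*{Notation and conventions}
An algebra $A$ over a field $F$ is a bilinear product on $F^n$. We write $L_x$
for left multiplication by $x$, and $e_1,\dots,e_n$ for the standard basis.
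The structure tensor is the trilinear form $T_A(x,y,z)=\langle xy,z\rangle$,
where $\langle\ ,\ \rangle$ is the standard pairing. The rank $\rank_F(T)$ of
a trilinear form is the least $r$ such that
$T(x,y,z)=\sum_{s=1}^r a_s(x)b_s(y)c_s(z)$ with linear forms $a_s,b_s,c_s$
over $F$. The real border rank $\brank_\R(T)$ is the least $r$ such that $T$
is a limit of real tensors of rank at most $r$. Both are invariant under
invertible linear substitutions in $x$, $y$ and $z$.

The multiplicative complexity $\mc(A)$ of a real algebra is the least number
of nonscalar multiplications and divisions in a straight-line program for the
coordinates of $xy$. By Strassen's theorem on eliminating divisions
(\cite{Strassen73}; see \cite[Ch.~14]{BCS}), it is the least $r$ for which
\begin{equation}\label{eq:quadratic}
  xy=\sum_{s=1}^r p_s(x,y)\,q_s(x,y)\,w_s
\end{equation}
with vectors $w_s\in\R^n$ and linear forms $p_s,q_s$ on $\R^n\oplus\R^n$.

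To a trilinear form $T$ on $F^n$ we attach three determinants,
\[
  D_1(x)=\det\big(T(x,e_i,e_j)\big),\quad
  D_2(y)=\det\big(T(e_i,y,e_j)\big),\quad
  D_3(z)=\det\big(T(e_i,e_j,z)\big).
\]
For a division algebra none of them vanishes at a nonzero vector. The first
two are the determinants of left and right multiplication. If $D_3(z)=0$, then
$z$ is orthogonal to the image of $L_x$ for some $x\ne0$, so $z=0$.

\section{The lower bound}

\begin{theorem}\label{thm:main}
Let $A$ be a real division algebra of finite dimension $n>2$. Then
\[
  \rank_\R(T_A)\ \ge\ \brank_\R(T_A)\ \ge\ 2n
  \qquad\text{and}\qquad \mc(A)\ \ge\ 2n .
\]
\end{theorem}

The proof has three ingredients: a determinant identity, a degree computation,
and a reduction of general programs to bilinear ones. We begin with the
identity, which holds over every field.

\begin{theorem}\label{thm:identity}
Let $A$ be a division algebra of dimension $n\ge2$ over a field $F$, with
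$\rank_F(T_A)\le2n-1$. Then there are nonzero vectors $x_i,y_i,z_i\in F^n$,
for $0\le i\le n$, and a nonzero $w\in F$ such that
\begin{equation}\label{eq:identity}
  \prod_{i=0}^{n}D_1(x_i)\,D_2(y_i)\,D_3(z_i)=(-1)^{n(n+1)/2}\,w^2 .
\end{equation}
\end{theorem}

The idea is to evaluate each determinant at points where exactly $n$ terms of
the algorithm survive. There it is a product of minors of the algorithm's
coefficient matrices. We choose the points so that every minor occurs twice,
and only a sign remains.

\begin{proof}
Write $T_A=\sum_{s=0}^{2n-2}a_s(x)b_s(y)c_s(z)$, adding zero terms if needed.
Any $n$ of the forms $a_s$ are linearly independent. Otherwise they would
vanish at some $x\ne0$, and the nondegenerate bilinear form
$T_A(x,\cdot,\cdot)$ would be a sum of $n-1$ terms of rank at most one. The
same holds for the $b_s$ and the $c_s$.

For $0\le i\le n$ put
\[
  \alpha_i=\det(a_0,\dots,\widehat{a_i},\dots,a_n),\quad
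  \beta_i=\det(b_0,\dots,\widehat{b_i},\dots,b_n),\quad
  \gamma_i=\det(c_0,\dots,\widehat{c_i},\dots,c_n),
\]
where the hat marks an omitted form. Define $x_i\in F^n$ by requiring
\[
  a(x_i)=\det(a,\,a_i,\,a_{n+1},\dots,a_{2n-2})
  \qquad\text{for every linear form }a .
\]
The forms $a_i,a_{n+1},\dots,a_{2n-2}$ vanish at $x_i$, while
\begin{equation}\label{eq:skew}
  a_j(x_i)=-a_i(x_j)\ne0\qquad(0\le i,j\le n,\ i\ne j).
\end{equation}
Hence $T_A(x_i,y,z)=\sum_{j\le n,\,j\ne i}a_j(x_i)\,b_j(y)\,c_j(z)$ has
exactly $n$ terms, and
\[
  D_1(x_i)=\beta_i\gamma_i\prod_{j\le n,\ j\ne i}a_j(x_i).
\]
Multiply over $i$ and apply \eqref{eq:skew} to each of the $n(n+1)/2$ pairs
$i<j$. With $\Delta_a=\prod_{0\le i<j\le n}a_j(x_i)$, this gives
\[
  \prod_{i=0}^nD_1(x_i)
  =(-1)^{n(n+1)/2}\,\Delta_a^2\prod_{i=0}^n\beta_i\gamma_i .
\]
Define $y_i,\Delta_b$ from the $b_s$, and $z_i,\Delta_c$ from the $c_s$, in
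the same way. The corresponding formulas for $D_2$ and $D_3$ contain
$\prod\alpha_i\gamma_i$ and $\prod\alpha_i\beta_i$. The product of the three
formulas is \eqref{eq:identity}, with
$w=\Delta_a\Delta_b\Delta_c\prod_i\alpha_i\beta_i\gamma_i$.
\end{proof}

Now let $A$ be a real division algebra of dimension $n\ge2$. Since
$\R^n\setminus\{0\}$ is connected, each of $D_1,D_2,D_3$ has constant sign
there; in particular $n$ is even, as $D_1(-x)=(-1)^nD_1(x)$. Put
\[
  \varepsilon(A)=\sgn D_1\cdot\sgn D_2\cdot\sgn D_3 .
\]
The first two signs form the double sign of Darp\"o and Dieterich \cite{DD},
which takes all four possible values. The second ingredient is that they
determine the third. Its proof adapts the familiar fact that inversion has
degree $-1$ on a sphere with a continuous unital multiplication.

\begin{lemma}\label{lem:degree}
Every real division algebra of dimension $n\ge2$ has $\varepsilon(A)=-1$.
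\end{lemma}

\begin{proof}
An invertible substitution $P$ in one of the three arguments multiplies two of
the three signs by $\sgn\det P$ and preserves the other. So it preserves
$\varepsilon$. Fix $u\ne0$ and let $R_u$ be right multiplication by $u$. The
product $(R_u^{-1}x)(L_u^{-1}y)$ has the two-sided unit $u^2$ (the standard
passage to a unital isotope). After a further change of basis we may therefore
assume that $e=e_1$ is a unit of $A$. Then $D_1(e)=D_2(e)=1$, and
$\varepsilon(A)=\sgn\det G$, where $G$ is the matrix with
$\langle x,Gy\rangle=\langle xy,e\rangle$.

Define $\kappa\colon\R^n\to\R^n$ by $\kappa(0)=0$ and
$\kappa(x)=|x|^2L_x^{-1}e$, so that
\begin{equation}\label{eq:kappa}
  x\,\kappa(x)=|x|^2e .
\end{equation}
This map is homogeneous of degree one, and smooth and nonzero away from the
origin. It is therefore continuous and proper, and has a Brouwer degree. If
$\kappa(x)=e$, then $x\neq0$ and \eqref{eq:kappa} gives $x=|x|^2e$, so $x=e$.
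Differentiating \eqref{eq:kappa} at $e$ gives
\[
  d\kappa_e(h)=2\langle h,e\rangle e-h ,
\]
a linear map of determinant $(-1)^{n-1}=-1$. Thus $e$ is a regular value with
one preimage, and $\deg\kappa=-1$.

By \eqref{eq:kappa} we also have $\langle x,G\kappa(x)\rangle=|x|^2$. The maps
$H_t(x)=(1-t)x+tG\kappa(x)$ therefore satisfy $\langle x,H_t(x)\rangle=|x|^2$,
and hence $|H_t(x)|\ge|x|$. They form a proper homotopy from the identity to
$G\kappa$. Comparing degrees,
\[
  1=\sgn\det G\cdot\deg\kappa=-\varepsilon(A). \qedhere
\]
\end{proof}

The third ingredient is needed only for the bound on $\mc(A)$. The principle
that programs of this length must be bilinear is due to Feig \cite{Feig}; see
also \cite[Ch.~17]{BCS}. We include a proof, to make clear that it needs
nothing but the absence of zero divisors. We use one classical fact
\cite[Ch.~6, \S1]{GH}. For $n$-dimensional totally isotropic subspaces of a
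nondegenerate quadratic space of dimension $2n$, the number
$d(U,V)=n-\dim(U\cap V)$ satisfies
\begin{equation}\label{eq:parity}
  d(U,W)\equiv d(U,V)+d(V,W)\pmod 2 .
\end{equation}

\begin{lemma}[cf.\ \cite{Feig}]\label{lem:bilinear}
Let $A$ be a real division algebra of dimension $n\ge2$. If $\mc(A)\le2n-1$,
then $\rank_\R(T_A)\le2n-1$.
\end{lemma}

\begin{proof}
Take a representation \eqref{eq:quadratic} with $r=2n-1$, adding zero terms if
needed. Write $X$ and $Y$ for the two summands of $\R^n\oplus\R^n$.

\emph{Step 1: general position.} Let $S$ be any set of $n$ indices, and choose
$z\ne0$ orthogonal to the $n-1$ vectors $w_s$ with $s\notin S$. With
$\lambda_s=\langle w_s,z\rangle$, the quadratic form
\[
  Q_S=\langle xy,z\rangle=\sum_{s\in S}\lambda_s\,p_sq_s
\]
on $X\oplus Y$ is nondegenerate, because $D_3(z)\ne0$. So $\lambda_s\ne0$ for
$s\in S$, and the $2n$ forms $p_s,q_s$ with $s\in S$ are coordinates on
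$X\oplus Y$. In particular no $w_s$ lies in the span of $n-1$ others, so any
$n$ of the $w_s$ are independent. Both $X$ and $Y$ are totally isotropic for
$Q_S$.

\emph{Step 2: there is a splitting $X=X_1\oplus X_2$ such that, for every $s$,
one of $p_s,q_s$ vanishes on $X_1$ and the other on $X_2$.} Fix $S$, and take
a maximal $S'\subseteq S$ such that the $p_s$ with $s\in S'$ are independent
on $X$. Suppose $x\in X$ is killed by these forms and by the $q_s$ with
$s\in S\setminus S'$. Then $p_s(x)=0$ for all $s\in S$, and isotropy gives
$\sum_{s\in S'}\lambda_sq_s(x)p_s=0$ on $X$. Hence $q_s(x)=0$ for all
$s\in S$, and $x=0$. After exchanging $p_s$ and $q_s$ for $s\in S\setminus S'$,
we may thus use the $p_s$ with $s\in S$ as coordinates on $X$. On $X$ we then
have
\[
  \lambda_sq_s=\sum_{t\in S}K_{st}\,p_t\qquad(s\in S),
\]
where $K$ is skew-symmetric because $Q_S$ vanishes on $X$.

For $u\notin S$ choose $z'$ with $\langle w_u,z'\rangle=-1$ and orthogonal to
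the other $n-2$ vectors $w_s$ with $s\notin S$. The numbers
$\mu_s=\langle w_s,z'\rangle/\lambda_s$, for $s\in S$, are distinct: if
$\mu_s=\mu_t$ with $s\ne t$, the nonzero vector $z'-\mu_sz$ would be orthogonal
to $n$ of the $w$'s. As $\langle xy,z'\rangle$ vanishes on $X$, we have there
\begin{equation}\label{eq:support}
  p_uq_u=\sum_{s\in S}\mu_s\lambda_s\,p_sq_s
        =\sum_{s,t\in S,\ s<t}(\mu_s-\mu_t)K_{st}\,p_sp_t .
\end{equation}
If $K=0$, every product has a factor vanishing on $X$, and we take $X_1=X$ and
$X_2=0$.

Suppose $K\ne0$. The right side of \eqref{eq:support} is nonzero and contains
no squares. So the two factors on the left involve disjoint nonempty sets of
coordinates $S_1,S_2\subset S$, and $K_{st}\ne0$ exactly when one of $s,t$ is
in $S_1$ and the other in $S_2$. The unordered pair $\{S_1,S_2\}$ is thus
determined by $K$ and is the same for every $u$. If some $t\in S$ lay in
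neither set, the $t$th coordinate vector of $X$ would be killed by $p_s$ and
$q_s$ for all $2n-2\ge n$ indices $s\ne t$, contrary to Step~1. So
$S=S_1\cup S_2$, and the coordinate subspaces $X_1,X_2$ belonging to $S_1,S_2$
have the required property.

\emph{Step 3: comparison of the two splittings.} Step~2 applies equally to
$Y$, and gives $Y=Y_1\oplus Y_2$. Name the factors so that every $p_s$
vanishes on $X_2$ and every $q_s$ on $X_1$. Call $s$ \emph{straight} if $p_s$
vanishes on $Y_2$ and $q_s$ on $Y_1$, and \emph{crossed} otherwise. For
crossed $s$, the form $p_s$ vanishes on $Y_1$ and $q_s$ on $Y_2$.

Let $S$ be any set of $n$ indices, $m$ of them crossed. Let $U$ be the common
kernel of the $p_s$ with $s\in S$. Let $V$ be the common kernel of the $p_s$
for straight $s\in S$ and the $q_s$ for crossed $s\in S$. By Step~1, both are
$n$-dimensional and totally isotropic for $Q_S$, and
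\[
  X\cap U=X_2,\qquad d(U,V)=m,\qquad V\cap Y=Y_2 .
\]
Since $X\cap Y=0$, congruence \eqref{eq:parity} gives
$n\equiv\dim X_1+m+\dim Y_1\pmod2$. So the parity of $m$ does not depend on
$S$. If both kinds of index occurred, we could adjoin a straight one or a
crossed one to the same $n-1$ further indices and obtain both parities. Hence
only one kind occurs.

Exchanging $Y_1$ and $Y_2$ if necessary, we find that all $q_s$ vanish on
$X_1\oplus Y_1$ and all $p_s$ on $X_2\oplus Y_2$. Then $xy=0$ whenever
$x\in X_i$ and $y\in Y_i$ for the same $i$. There are no zero divisors, so
either $X_2=Y_1=0$ or $X_1=Y_2=0$. In both cases each product in
\eqref{eq:quadratic} is a form in $x$ times a form in $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The dimension of a real division algebra is a power of two \cite{Hopf}, so $n$
is divisible by $4$. Suppose that $\rank_\R(T_A)\le2n-1$. The right side of
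\eqref{eq:identity} is then positive. By Lemma~\ref{lem:degree} the left side
has sign $\varepsilon(A)^{n+1}=-1$. This contradiction shows that
$\rank_\R(T_A)\ge2n$, and Lemma~\ref{lem:bilinear} gives $\mc(A)\ge2n$.

By compactness, $|xy|$ has a positive minimum on $|x|=|y|=1$. Every tensor
close enough to $T_A$ is therefore the tensor of a division algebra, and has
rank at least $2n$ by what we have just proved. Hence
$\brank_\R(T_A)\ge2n$.
\end{proof}

The sign explains what is left of de~Groote's theorem without associativity.
In a commutative real division algebra $D_1=D_2$, and $D_3(z)$ is the
determinant of a nondegenerate symmetric form. The signature of that form is
constant in $z\ne0$ and changes sign with $z$, so it is zero, and
$\varepsilon(A)=(-1)^{n/2}$. Theorem~\ref{thm:identity} says that an algebra
of minimal rank has the same sign as a commutative one.
Lemma~\ref{lem:degree} excludes both in dimensions $4$ and $8$; in the
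commutative case this recovers a theorem of Hopf \cite{Hopf}.

An integer $r$ is a \emph{typical rank} of a format if the real tensors of
rank $r$ contain a nonempty open set. Products without zero divisors are known
to yield a second typical rank in formats $m\times n\times\ell$ with
$\ell>(m-1)(n-1)$, through spaces of matrices containing none of rank one
\cite{MSS,BER}. Theorem~\ref{thm:main} reaches a format outside that range.

\begin{corollary}\label{cor:typical}
Quaternion multiplication has real border rank $8$. Both $7$ and $8$ are
typical ranks of real $4\times4\times4$ tensors.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:main} and the eight-term formula
\eqref{eq:quaternion} below. The least typical rank is the generic complex
rank, which here is $7$ \cite{Lickteig}. The four-dimensional division algebras
form a nonempty open set, divided by rank into finitely many semialgebraic
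pieces. One piece has interior, so some typical rank is at least $8$. Every
integer between two typical ranks is typical \cite{BBO}.
\end{proof}

The identity also applies over other fields $F$. There the border rank of $T$
is the least rank over $F((t))$ of a tensor with entries in $F[[t]]$ that
reduces to $T$ at $t=0$. Lysikov \cite{Lysikov} proved that quaternion division
algebras of characteristic other than $2$ have rank $8$.

\begin{corollary}\label{cor:fields}
If $-1$ is not a square in $F$, then every quaternion division algebra over
$F$ has border rank $8$ over $F$. In particular this holds for
$F=\mathbb{Q}$.
\end{corollary}

\begin{proof}
Let the algebra have generators with $i^2=a$ and $j^2=b$, and reduced norm
$N$. After a substitution in $z$, its tensor is the scalar part of $xyz$. The
scalar part of $yz$ has Gram matrix $\operatorname{diag}(1,a,b,-ab)$, and
$\det L_x=N(x)^2$. By cyclic symmetry,
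\[
  D_1=D_2=D_3=-(abN)^2 .
\]
Consider any tensor over $F[[t]]$ with this reduction. A nonzero vector over
$F((t))$ is $t^m$ times a vector over $F[[t]]$ with nonzero reduction $v$. At
that vector each of the three determinants has a value of the form
$-t^{4m}\big((abN(v))^2+O(t)\big)$. As $N(v)\ne0$ and $F$ does not have
characteristic $2$, this is minus a nonzero square. The tensor thus defines a
division algebra over $F((t))$. If its rank were at most $7$, then
\eqref{eq:identity} would make a product of fifteen such values a square. Then
$-1$ would be a square in $F((t))$, and hence in $F$. The upper bound is
Lysikov's.
\end{proof}

\begin{remark}\label{rem:dickson}
Theorem~\ref{thm:main} does not extend to limits of division algebras. For
$\theta\in\C$ give $\C^2$ the product
\[
  (a,b)(c,d)=(ac+\theta\,\bar db,\ da+b\bar c),
\]
a construction going back to Dickson \cite{Dickson}. A zero product with
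nonzero factors forces $a\ne0$ and $|a|^2=\theta|b|^2$. So this is a division
algebra whenever $\theta$ is not real, and its border rank is then at least
$8$. At $\theta=1$ it is the algebra of real $2\times2$ matrices, which
Strassen \cite{Strassen69} multiplies with $7$ products.
\end{remark}

\section{The upper bound}

We first check that the bounds above are attained where we have said they are.
Dimension $1$ is trivial. A two-dimensional real division algebra becomes
unital after the substitution in Lemma~\ref{lem:degree}, and is then
isomorphic to $\C$, which has rank $3$. For $\HH$, label the coordinates
$0,1,2,3$ by the Klein four-group, with group law $\oplus$. The classical
algorithm \cite{HowellLafon} amounts to the identity
\begin{equation}\label{eq:quaternion}
  \re(xyz)=2\,(x_0y_0z_0+x_1y_3z_2+x_2y_1z_3+x_3y_2z_1)
           -\sum_{i,j}x_i\,y_j\,z_{i\oplus j}.
\end{equation}
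The last sum has rank $4$, since the four real characters of the group
diagonalize it. So the least rank in dimension $4$ is $8$.

It is natural to try to prove Theorem~\ref{thm:main} by removing slices, as in
\cite{Jain}. In dimension $4$, removing one slice lowers the rank by at least
one and leaves a $3\times4\times4$ tensor that is \emph{absolutely
nonsingular}: all nonzero combinations of its three slices are invertible. It
would suffice to show that all such tensors have rank at least $7$, the value
Jain finds for three slices of $\HH$. That statement is false.

\begin{proposition}\label{prop:three}
There is an absolutely nonsingular real $3\times4\times4$ tensor of rank $6$.
\end{proposition}

\begin{proof}
Read indices modulo $3$, let $y_*$ and $z_*$ be the fourth coordinates of $y$
and $z$, and put $\sigma=x_0+x_1+x_2$ and $g_i=x_i+\sigma$. The six-term
trilinear form
\[
  \sum_{i=0}^2g_i\,(y_*+y_i-y_{i-1})(z_*+z_i-z_{i+1})-3\sum_{i=0}^2x_iy_iz_i
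\]
has, as a bilinear form in $y$ and $z$, the determinant
\[
  \begin{vmatrix}
    g_0-3x_0 & -g_0-g_1 & g_1 & g_0-g_1\\
    g_2 & g_1-3x_1 & -g_1-g_2 & g_1-g_2\\
    -g_2-g_0 & g_0 & g_2-3x_2 & g_2-g_0\\
    g_0-g_2 & g_1-g_0 & g_2-g_1 & 4\sigma
  \end{vmatrix}
  =-\big(52\sigma^4+\sigma^2v+v^2\big),
\]
where $v=\frac12\sum_i(x_i-x_{i+1})^2$. To verify this, note that both sides
are quartic forms invariant under cyclic shifts of $x$. Such a form has five
coefficients and is determined by its values at $(1,0,0)$, $(1,1,0)$,
$(1,-1,0)$, $(2,1,0)$ and $(1,1,1)$. At these points both sides equal $-54$,
$-837$, $-9$, $-4248$ and $-4212$. The right side vanishes only at $x=0$, so
the tensor is absolutely nonsingular. In any decomposition some $x\ne0$ kills
two terms, and at least four must remain. The rank is therefore exactly $6$.
\end{proof}

We turn to larger dimensions. An \emph{orthogonal multiplication} is a
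bilinear map $\R^k\times\R^n\to\R^n$ with $|xy|=|x|\,|y|$. By the
Hurwitz--Radon theorem, one exists exactly when $k\le\rho(n)$, where
$\rho(n)=8a+2^b$ if $n$ is an odd multiple of $2^{4a+b}$ with $0\le b\le3$.
These maps are the actions of vectors on real Clifford modules
\cite[Ch.~I]{LM}. For $k=n$ they include the products of $\R$, $\C$, $\HH$ and
$\OO$.

\begin{theorem}\label{thm:HR}
The tensor $T$ of an orthogonal multiplication $\R^k\times\R^n\to\R^n$
satisfies
\[
  2n\Big(1-\frac1k\Big)\ \le\ \brank_\R(T)\ \le\ \rank_\R(T)\ \le\ 5n .
\]
If $k$ is even, then $\rank_\R(T)\le4n$. If $k$ is not a multiple of $4$ and
$2k\le\rho(n)$, then $\rank_\R(T)\le2n$.
\end{theorem}

The construction imitates the formula that writes Clifford multiplication by
$df$ as the commutator of the Dirac operator with multiplication by $f$. Half
of the slices supply a fixed operator, and the other half become its
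commutators with a commuting family. The lower bound is an application of the
Koszul flattenings of Landsberg and Ottaviani \cite{LO}.

\begin{proof}
Let $L_1,\dots,L_k$ be the slices. For each unit vector $x$ the matrix
$\sum x_iL_i$ is orthogonal. Polarization shows that the symmetric matrices
\[
  \Gamma_i=\begin{pmatrix}0&L_i^\top\\ L_i&0\end{pmatrix}
\]
anticommute and have square $I$. They exchange the two summands of
$\R^n\oplus\R^n$.

Suppose first that $k=2m$. Put $Y=\Gamma_{m+1}+\dots+\Gamma_{2m}$, and
$Z_i=\Gamma_i\Gamma_{m+i}$ for $1\le i\le m$. The matrix $Z_i$ commutes with
$\Gamma_{m+j}$ for $j\ne i$, and $Z_i\Gamma_{m+i}=\Gamma_i=-\Gamma_{m+i}Z_i$.
Writing $Z(x)=\sum_{i\le m}x_iZ_i$, we obtain
\begin{equation}\label{eq:commutator}
  2\sum_{i=1}^mx_i\Gamma_i=Z(x)\,Y-Y\,Z(x).
\end{equation}
The $Z_i$ preserve both summands, commute with each other, and have square
$-I$. The matrices $Z_1^{-1}Z_i$ are therefore commuting involutions, and are
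simultaneously diagonalizable over $\R$ on each summand. So on each summand
the map $(x,y)\mapsto Z(x)y$ has rank at most $n$. Apply
\eqref{eq:commutator} to a vector in the first summand. Since $Y$ is constant,
the family $L_1,\dots,L_m$ has rank at most $2n$. By symmetry so does
$L_{m+1},\dots,L_{2m}$, and $\rank_\R(T)\le4n$. When $k$ is odd, the extra
slice costs at most $n$.

Next suppose that $4\nmid k$ and $2k\le\rho(n)$. The matrices $L_1^\top L_i$,
for $2\le i\le k$, anticommute and have square $-I$. They make $\R^n$ a module
over the real Clifford algebra on $k-1$ such generators. That algebra is
simple when $4\nmid k$ \cite[Ch.~I, \S4]{LM}, so its modules of a given
dimension are all isomorphic. Up to invertible substitutions, $T$ thus
consists of the first $k$ slices of an orthogonal multiplication
$\R^{2k}\times\R^n\to\R^n$. We have just seen that these have rank at most
$2n$.

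For the lower bound, suppose first that $k=2p+1$. Let $E_i$ be exterior
multiplication by $e_i$ on $\Lambda\R^k$, and put
$K=\sum_iE_i\otimes\Gamma_i$. For $i\ne j$ we have
$E_i^\top E_j=-E_jE_i^\top$ and $\Gamma_i\Gamma_j=-\Gamma_j\Gamma_i$, so
\[
  K^\top K-KK^\top=\sum_i\big(E_i^\top E_i-E_iE_i^\top\big)\otimes I .
\]
On $\Lambda^p\R^k\otimes\R^{2n}$ the right side is multiplication by $k-2p=1$.
Hence $K$ is injective there, and so is its block
\[
  \sum_iE_i\otimes L_i\colon\ \Lambda^p\R^k\otimes\R^n\longrightarrow
  \Lambda^{p+1}\R^k\otimes\R^n .
\]
This block depends linearly on $T$, and for a tensor of rank one it has rank
$\binom{k-1}{p}$. Matrix rank cannot increase in a limit, so
\[
  \brank_\R(T)\ \ge\ n\binom kp\Big/\binom{k-1}p\ =\ 2n\Big(1-\frac1{k+1}\Big).
\]
For even $k$, apply this to $k-1$ of the slices.
\end{proof}

\end{document}
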